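# On Reduced Chains and the Convergence Rate of the Independence Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brooks and Roberts (1999) studied the two-state chain which records whether the importance weight of an independence sampler is within $\epsilon$ of its maximum. They showed that its convergence rate tends to that of the sampler as $\epsilon\to0$.

We give a short, self-contained proof in their setting: the weight attains a finite maximum, the output is not thinned, and both states have positive stationary probability. Instead of calculating the two transition probabilities, we bound them by inspection and add the bounds.

The argument gives an explicit error of order $\epsilon$. It needs no continuity, and allows both atoms and multiple maximisers.

**Keywords**: Markov chain Monte Carlo; Raftery–Lewis Diagnostic; Independence Sampler

## 1 Introduction

The diagnostic of Raftery and Lewis (1992) reduces the output of a Markov chain Monte Carlo sampler to a binary sequence, and chooses a burn-in by treating that sequence as a two-state Markov chain. This reduced chain may converge much faster than the sampler. Brooks and Roberts (1999) illustrated the danger, and also found a case in which it disappears. For the Independence Sampler, the two rates agree in the limit as the partition closes in on the maximum of the importance weight.

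Their proof, which is the only one that we know of, calculates the reduced chain, passes to a limit, and compares the answer with the rate of the sampler, quoted from Liu (1996). Liu obtained that rate by eigenanalysis on a finite state space. For general state spaces, see Mengersen and Tweedie (1996), Smith and Tierney (1996) and, for a short derivation, Wang (2022).

In this paper, we replace the calculation and the limiting argument by the sum of two inequalities. These come from one expression for the transition density. The same expression gives the rate of the sampler by a known argument, which we include in full, so that no convergence result has to be quoted.

## 2 The Original Argument

Let $\pi$ and $q$ be the target and proposal densities with respect to a $\sigma$-finite measure, and write $\pi(A)$ and $q(A)$ for the corresponding probabilities. The weight $w=\pi/q$ is a fixed non-negative measurable function with $\pi=wq$, and the state space is $S=\{x:w(x)>0\}$. From $x\in S$, the Independence Sampler proposes $y\sim q$ and moves there with probability $\min(1,w(y)/w(x))$, otherwise remaining at $x$. Its kernel $P$ satisfies $\pi P=\pi$, and its convergence rate is

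$$\rho=\limsup_{n\to\infty}d(n)^{1/n},\qquad\text{where}\quad d(n)=\sup_{x,A}|P^n(x,A)-\pi(A)|.$$

The spectral definition of the rate gives the same value, as we check at the end of Section 3.

As in the original theorem, suppose that $x^*$ maximises $w$, with $w^*=w(x^*)<\infty$, and let

$$S_\epsilon=\{x\in S:w(x)\ge w^*-\epsilon\}.$$

The *reduced* chain has transition probabilities

$$\alpha_\epsilon=\mathbb P(X^{t+1}\in S_\epsilon\mid X^t\in S_\epsilon^c)\quad\text{and}\quad\beta_\epsilon=\mathbb P(X^{t+1}\in S_\epsilon^c\mid X^t\in S_\epsilon),$$

where $X^t\sim\pi$, and its convergence rate is $\rho_\epsilon=1-\alpha_\epsilon-\beta_\epsilon$. These quantities are defined only when $0<\pi(S_\epsilon)<1$. We therefore assume this for all sufficiently small $\epsilon$, as the original statement does implicitly.

Brooks and Roberts write $\alpha_\epsilon$ and $\beta_\epsilon$ as normalised double integrals at stationarity, and evaluate them to obtain

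$$\rho_\epsilon=1-q(S_\epsilon)-\frac{q(S_\epsilon)\,\pi(S_\epsilon^c)}{\pi(S_\epsilon)}.\tag{1}$$

They then argue that $S_\epsilon$ shrinks to $\{x^*\}$, so that

$$q(S_\epsilon)\to0,\qquad\pi(S_\epsilon^c)\to1,\qquad q(S_\epsilon)/\pi(S_\epsilon)\to1/w^*,\tag{2}$$

and the conclusion follows from Liu's formula $\rho=1-1/w^*$. The first two limits in (2) require the set of maximisers to be null, though this can be avoided by first rearranging (1) as $1-q(S_\epsilon)/\pi(S_\epsilon)$. The proof below uses neither (1) nor (2).

## 3 A Short Proof for the Independence Sampler

**Theorem 3.1** *Consider an Independence Sampler whose weight $w$ attains a finite maximum $w^*$, and suppose that $0<\pi(S_\epsilon)<1$ for all sufficiently small $\epsilon>0$. Then $\rho_\epsilon\to\rho$ as $\epsilon\to0$. More precisely, whenever $0<\epsilon<w^*$ and $0<\pi(S_\epsilon)<1$,*

$$1-\frac1{w^*-\epsilon}\;\le\;\rho_\epsilon\;\le\;1-\frac1{w^*}\;=\;\rho.\tag{3}$$

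**Proof**: Accepted moves from $x$ have density

$$q(y)\min\left(1,\frac{w(y)}{w(x)}\right)=\frac{\pi(y)}{\max(w(x),w(y))}.\tag{4}$$

The denominator is at most $w^*$. For a move across the partition, in either direction, it is at least $w^*-\epsilon$, because one end of the move lies in $S_\epsilon$. These bounds do not depend on the point of departure, so integrating over the destination gives

$$\frac{\pi(S_\epsilon)}{w^*}\le\alpha_\epsilon\le\frac{\pi(S_\epsilon)}{w^*-\epsilon}\qquad\text{and}\qquad\frac{\pi(S_\epsilon^c)}{w^*}\le\beta_\epsilon\le\frac{\pi(S_\epsilon^c)}{w^*-\epsilon}.$$

Adding them proves both inequalities in (3).

It remains to show that $\rho$ equals $r=1-1/w^*$. By (4), $P(x,\cdot)=(1-r)\pi+R(x,\cdot)$, where $R$ is a non-negative kernel of total mass $r$. Induction gives

$$P^n(x,\cdot)=(1-r^n)\pi+R^n(x,\cdot),$$

since a further step of $P$ fixes the first term on the right and turns the second into $r^n(1-r)\pi+R^{n+1}(x,\cdot)$. Thus $P^n(x,A)-\pi(A)=R^n(x,A)-r^n\pi(A)$ is a difference of two numbers in $[0,r^n]$, and $d(n)\le r^n$. At $x=x^*$ the denominator in (4) is exactly $w^*$, so $R(x^*,\cdot)$ is just the rejection mass at $x^*$. Hence $R^n(x^*,S_\epsilon)=r^n$, and $d(n)\ge r^n\pi(S_\epsilon^c)$. Taking $n$th roots gives $\rho=r$. □

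The simplification lies in the first paragraph of the proof. The unknown probabilities $\pi(S_\epsilon)$ and $\pi(S_\epsilon^c)$ sum to one, so we never need to know how either behaves as $\epsilon\to0$.

The other ingredients are known. Identity (4) is the one-step case of the formula of Smith and Tierney (1996). The bound $d(n)\le r^n$ is Doeblin's minorisation argument, applied to this sampler by Tierney (1994) and Mengersen and Tweedie (1996). The lower bound from starting at $x^*$ appears in Wang (2022, Remark 1).

If the rate is instead defined as the norm $\rho'$ of $P$ on the mean-zero functions in $L^2(\pi)$, the following replaces the estimates of $d(n)$. For such a function, $Pf=Rf$, and $(Rf)^2\le rR(f^2)$ by the Cauchy–Schwarz inequality. Integrating, and using $\pi R=r\pi$, gives $\rho'\le r$. For $f=I_{S_\epsilon}-\pi(S_\epsilon)$, the stationarity relation $\alpha_\epsilon\pi(S_\epsilon^c)=\beta_\epsilon\pi(S_\epsilon)$ gives

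$$\rho'\ge\frac{\langle f,Pf\rangle}{\langle f,f\rangle}=1-\frac{\beta_\epsilon}{\pi(S_\epsilon^c)}=\rho_\epsilon.$$

Since $\rho_\epsilon\to r$ by the first paragraph of the proof, $\rho'=r$.

## 4 Examples

### 4.1 A Normal Example

Brooks and Roberts consider a $N(0,1)$ target and a $N(0,\sigma^2)$ proposal with $\sigma>1$. Here $w(x)=\sigma e^{-cx^2}$, where $c=\frac12(1-\sigma^{-2})$. For $u>0$, the set $\{|x|\le u\}$ is $S_\epsilon$ with $w^*-\epsilon=w(u)$, and so (3) gives

$$0\le\rho-\rho_\epsilon\le\frac{e^{cu^2}-1}{\sigma}.$$

Thus the error is $O(u^2)$ as $u\to0$, and no normal integral has to be evaluated.

### 4.2 A Discrete Example

Let $q$ be uniform on $\{1,2,3\}$ and let $\pi=(\frac25,\frac25,\frac15)$, so that $w=(\frac65,\frac65,\frac35)$. For $0<\epsilon<\frac35$ we have $S_\epsilon=\{1,2\}$. This set does not shrink to a point, and the first two limits in (2) fail. The proof in Section 3 applies unchanged. Indeed $\alpha_\epsilon=\frac23$ and $\beta_\epsilon=\frac16$, so that $\rho_\epsilon=\frac16=1-1/w^*$.

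## 5 Discussion

Our bounds on $\alpha_\epsilon$ and $\beta_\epsilon$ hold separately for each point of departure. Consequently, (3) remains true if these probabilities are computed under any distribution of $X^t$ which gives both parts positive probability. This is relevant to the diagnostic, whose pilot run need not be stationary. The result concerns exact one-step probabilities, however, and does not address the error in estimating them, which may be large when $S_\epsilon$ is rarely visited.

The proof also uses little about the shape of the partition. The lower bound on $\rho_\epsilon$ needs only that one part be contained in $S_\epsilon$, and the upper bound holds for every partition for which the reduced chain is defined. Thus, for the samplers of Theorem 3.1, the reduced rate never exceeds the true rate, in agreement with the examples of Brooks and Roberts.

At stationarity, this last fact is an instance of the conductance bound on the spectral gap of a reversible chain (Lawler and Sokal, 1988). Our lower bound is close in spirit to the estimates of conductance by acceptance probabilities in Hairer *et al* (2014) and Brown and Jones (2022). What makes the two bounds meet here is (4): moves into and out of the set of nearly maximal weight all have density close to the same multiple of $\pi$.
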